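\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\begin{document}

\title{A Short Proof of Posterior Propriety for the Parameters of the Generalized Gamma Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Achcar, Ramos and Martinez that a modification of Jeffreys' rule leads to a proper posterior for the generalized gamma (GG) distribution. Earlier arguments rest on asymptotic estimates near the boundary of the parameter space. Here, the density of the log-lifetime is described by its mode and its height, and log-concavity bounds it by a multiple of a Laplace density. One elementary integral then shows that the integrated likelihood of the power parameter is bounded. Hence any proper prior for this parameter gives a proper posterior, as soon as two observations differ. Finally, we show that both conditions are necessary and extend the propriety result to censored data.
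\end{abstract}

\noindent\textbf{Keywords:} Bayesian inference; Generalized gamma distribution; Log-concavity; Proper posterior.

\section{Introduction}\label{sec:1}

The generalized gamma (GG) distribution of Stacy \cite{stacy} is a three-parameter lifetime model with probability density function
\begin{equation}\label{dens}
f(t|\boldsymbol{\theta})=\frac{\alpha}{\Gamma(\phi)}\mu^{\alpha\phi}t^{\alpha\phi-1}\exp\left(-(\mu t)^{\alpha}\right),\qquad t>0,
\end{equation}
where $\boldsymbol{\theta}=(\phi,\mu,\alpha)\in(0,\infty)^3$. The scale is set by $\mu$, and the shape by $\phi$ and the power $\alpha$. The family contains the Weibull ($\phi=1$) and gamma ($\alpha=1$) distributions and has the log-normal as a limit. It is often studied through the logarithm of the lifetime, as in Prentice \cite{prentice}, and this logarithm is known to have a log-concave density (e.g., \cite{jones}).

The usual non-informative priors for this model lead to improper posteriors \cite{ramoslouzada,ramos2017}. Achcar, Ramos and Martinez \cite{achcar} showed this for Jeffreys' rule, and proved that the posterior becomes proper after a change in the prior for $\alpha$. Their proof integrates out $\mu$, cuts the $(\phi,\alpha)$ quadrant into four regions, and bounds each piece through incomplete gamma functions, with constants whose existence is taken from Ramos \cite{ramos2014}. Ramos and Louzada \cite{ramoslouzada} used the same four regions for a modified reference prior. Later, Ramos et al.\ \cite[Theorems 2.13--2.15]{power} developed a calculus of asymptotic comparisons and obtained conditions for product priors that behave like powers at $0$ and $\infty$. Their conditions cover the prior of \cite{achcar}, as well as priors for $\phi$ that are not considered here. For other error distributions, proper priors on shape parameters have been combined with improper location-scale priors, for example by Rubio and Yu \cite{rubio}.

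In this study, the theorem of \cite{achcar} is proved by comparison with the Laplace location-scale model. The likelihood is estimated once, on the whole parameter space, and neither Stirling's formula nor incomplete gamma functions are needed. Two known inequalities are used: the envelope for log-concave densities that Devroye \cite{devroye} introduced for random variate generation, and a classical bound for the digamma function (see Alzer \cite{alzer}). Each is proved below in a few lines. Our contribution is to observe that, in suitable coordinates, they remove $\alpha$ from the problem.

The rest of the paper has four parts. Section 2 sets up the posterior and states the theorem. Section 3 gives the two inequalities. Section 4 proves the theorem and draws some consequences, and Section 5 concludes. A converse, which the proof of the theorem does not use, is established in Appendix A.

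\section{A Bayesian approach}\label{sec:2}

Let $t_1,\ldots,t_n>0$ be the observations, with likelihood $L(\boldsymbol{\theta};\boldsymbol{t})=\prod_{i=1}^n f(t_i|\boldsymbol{\theta})$. Consider priors of the form
\begin{equation}\label{prior}
\pi(\phi,\mu,\alpha)\propto\frac{w(\alpha)}{\phi\mu},
\end{equation}
where $w\geq0$ is measurable and has positive, possibly infinite, integral. Jeffreys' rule \cite{kass} corresponds to $w_R(\alpha)=1/\alpha$, and the modified prior of \cite{achcar} to
\begin{equation}\label{wmod}
w_M(\alpha)=\alpha^{-\frac12-\frac{\alpha}{1+\alpha}}.
\end{equation}
By Tonelli's theorem, which justifies every change in the order of integration below, the normalizing constant of the posterior is
\begin{equation}\label{defK}
d(\boldsymbol{t})=\int_0^\infty K(\alpha)w(\alpha)\,d\alpha,
\qquad\text{where}\qquad
K(\alpha)=\int_0^\infty\!\!\int_0^\infty L(\boldsymbol{\theta};\boldsymbol{t})\,\frac{d\mu}{\mu}\,\frac{d\phi}{\phi}.
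\end{equation}

The theorem to be proved is the following. \emph{If $t_1,\ldots,t_n$ are not all equal, then the posterior under the modified prior is proper, i.e.,}
\begin{equation}\label{main}
d_2(\boldsymbol{t})=\int_{(0,\infty)^3}\frac{\alpha^{n-\frac12-\frac{\alpha}{1+\alpha}}}{\phi\,\Gamma(\phi)^n}\,\mu^{n\alpha\phi-1}\left\{\prod_{i=1}^n t_i^{\alpha\phi-1}\right\}\exp\left\{-\mu^\alpha\sum_{i=1}^n t_i^\alpha\right\}d\boldsymbol{\theta}<\infty.
\end{equation}
The condition on the data, which forces $n\geq2$, is left implicit in \cite{achcar}. It involves no loss of generality, because $d_2(\boldsymbol{t})=\infty$ whenever it fails (Section \ref{sec:42}).

\section{Useful inequalities}\label{sec:3}

The first inequality is due to Devroye \cite{devroye}. If $g$ is a positive log-concave probability density on $\mathbb{R}$ with mode $m$ and height $s=g(m)$, then
\begin{equation}\label{envelope}
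g(x)\leq s\,e^{1-s|x-m|}\qquad\text{for all }x\in\mathbb{R}.
\end{equation}

\begin{proof}
Write $g(x)=se^{-a}$ with $a\geq0$. For $0<u<1$, log-concavity gives $g(m+u(x-m))\geq se^{-au}\geq s(1-u)^a$. The mass of $g$ between $m$ and $x$ is at most one, so
\[
1\geq s|x-m|\int_0^1(1-u)^a\,du=\frac{s|x-m|}{1+a}.
\]
Thus $-a\leq1-s|x-m|$.
\end{proof}

The second inequality is classical (see \cite{alzer}). With $\psi=\Gamma'/\Gamma$, we have
\begin{equation}\label{digamma}
D(\phi):=\log\phi-\psi(\phi)\geq\frac{1}{2\phi}\qquad\text{for all }\phi>0.
\end{equation}

\begin{proof}
Convexity of $\log\Gamma$ gives $\psi(\phi)\leq\log\Gamma(\phi+1)-\log\Gamma(\phi)=\log\phi$, so $D\geq0$. By $\psi(\phi+1)=\psi(\phi)+1/\phi$ and the trapezoidal bound for the convex function $1/u$,
\[
D(\phi)-D(\phi+1)=\frac1\phi-\int_\phi^{\phi+1}\frac{du}{u}\geq\frac{1}{2\phi}-\frac{1}{2(\phi+1)}.
\]
Summing over $\phi,\phi+1,\phi+2,\ldots$ gives (\ref{digamma}).
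\end{proof}

\section{Propriety of the posterior distribution}\label{sec:4}

\subsection{The modified prior}\label{sec:41}

Put $x_i=\log t_i$ and $P=\prod_{i=1}^n t_i$. If the observations are not all equal, then $K$ is bounded, i.e., for every $\alpha>0$,
\begin{equation}\label{upper}
K(\alpha)\leq\frac{2e^n(n-1)!}{P}\int_{-\infty}^{\infty}\frac{dm}{\left(\sum_{i=1}^n|x_i-m|\right)^n}<\infty.
\end{equation}

\begin{proof}
The logarithm of a GG variable has density
\begin{equation}\label{logdens}
g(x)=e^xf(e^x|\boldsymbol{\theta})=\frac{\alpha}{\Gamma(\phi)}\exp\left(\phi y-e^y\right),\qquad y=\alpha(x+\log\mu).
\end{equation}
This density is log-concave and is largest when $e^y=\phi$. Its mode and height are therefore
\begin{equation}\label{ms}
m=\frac{\log\phi}{\alpha}-\log\mu
\qquad\text{and}\qquad
s=\frac{\alpha\,\phi^\phi e^{-\phi}}{\Gamma(\phi)}.
\end{equation}
Fix $\alpha$, and change variables first from $\mu$ to $m$ and then from $\phi$ to $s$, which does not involve $\mu$. The first substitution turns $d\mu/\mu$ into $dm$ on $\mathbb{R}$. For the second, $d\log s/d\phi=D(\phi)\geq1/(2\phi)$ by (\ref{digamma}), so $s$ is strictly increasing in $\phi$ and $d\phi/\phi\leq2\,ds/s$. Since $L(\boldsymbol{\theta};\boldsymbol{t})=P^{-1}\prod_{i=1}^n g(x_i)$, the envelope (\ref{envelope}) gives
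\[
K(\alpha)\leq\frac{2e^n}{P}\int_{-\infty}^\infty\int_0^\infty s^{n-1}\exp\left\{-s\sum_{i=1}^n|x_i-m|\right\}ds\,dm.
\]
Integration in $s$ yields the first inequality in (\ref{upper}). The remaining integrand is continuous because the $x_i$ are not all equal, and it is $O(|m|^{-n})$ at infinity with $n\geq2$. Its integral is thus finite.
\end{proof}

By (\ref{defK}) and (\ref{upper}), the posterior is proper for every integrable $w$. The function $w_M$ is integrable, since it is continuous, at most $\alpha^{-3/4}$ for $\alpha\leq1/3$, and at most $\alpha^{-5/4}$ for $\alpha\geq3$. This completes the proof of (\ref{main}).

\subsection{Other priors and censored observations}\label{sec:42}

The conditions just found cannot be weakened. Let $R=\max_i x_i-\min_i x_i$. For every sample and every $\alpha>0$,
\begin{equation}\label{lower}
K(\alpha)\geq\frac{e^{-4n}}{P}\int_0^\infty s^{n-2}(1-Rs)_+\,ds,
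\end{equation}
as shown in Appendix A. The right-hand side is positive, does not depend on $\alpha$, and is infinite when $R=0$. Consequently, \emph{the prior (\ref{prior}) gives a proper posterior if and only if $w$ is integrable and the observations are not all equal.} The choice $w=w_R$ recovers the impropriety under Jeffreys' rule proved in \cite{achcar}.

In the presence of right censoring, each censored observation contributes a survival probability to the likelihood. As usual (e.g., \cite{rubio}), these factors can be bounded by one, and (\ref{upper}) can then be applied to the uncensored observations. Hence the posterior is proper for every integrable $w$, and in particular for $w_M$, provided that two uncensored lifetimes differ.

\section{Concluding remarks}\label{sec:5}

For fixed $\alpha$, the parameters $\mu$ and $\phi$ determine the mode and the height of a log-concave density. In these coordinates, the measure $d\mu\,d\phi/(\mu\phi)$ is at most twice the standard location-scale prior $dm\,ds/s$, and the likelihood is at most a constant times a Laplace likelihood. Neither comparison depends on $\alpha$, which is why the regions treated separately in earlier work can be handled together. The argument also shows that the particular exponent in (\ref{wmod}) matters for propriety only because it makes $w_M$ integrable.

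\section*{Appendix A}

\begin{proof}[Proof of (\ref{lower})]
Keep the notation (\ref{logdens})--(\ref{ms}), and let $h(\phi)=s/\alpha=\phi^\phi e^{-\phi}/\Gamma(\phi)$. Convexity of $\log\Gamma$ also gives $\log\phi\leq\psi(\phi+1)=\psi(\phi)+1/\phi$. Together with (\ref{digamma}), this shows that
\[
\frac{1}{2\phi}\leq\frac{h'(\phi)}{h(\phi)}=D(\phi)\leq\frac1\phi.
\]
As $h(1)=1/e$, the value $eh(\phi)$ lies between $\phi$ and $\sqrt{\phi}$. In particular, for fixed $\alpha$, the map $\phi\mapsto s$ is a bijection of $(0,\infty)$, and $d\phi/\phi\geq ds/s$.

Suppose that $0\leq m-x\leq1/s$, and put $z=\alpha(m-x)$, so that $0\leq z\leq1/h(\phi)$. Then
\[
\log\frac{s}{g(x)}=\phi\left(e^{-z}-1+z\right)\leq\min\left\{\phi z,\frac{\phi z^2}{2}\right\}<4.
\]
Indeed, $\phi z\leq e$ when $\phi\leq1$, and $\phi z^2/2\leq e^2/2$ when $\phi\geq1$.

It follows that $\prod_{i=1}^n g(x_i)\geq e^{-4n}s^n$ whenever $\max_i x_i\leq m\leq\min_i x_i+1/s$. The set of such $m$ has length $(1/s-R)_+$, and therefore
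\[
K(\alpha)\geq\frac{e^{-4n}}{P}\int_0^\infty s^n\left(\frac1s-R\right)_+\frac{ds}{s},
\]
which is (\ref{lower}).
\end{proof}

\end{document}
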